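# THE WORST-CASE COST OF NESTED BATCH DECISIONS WITH LARGE BALANCED GATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much evidence can be omitted from a hierarchy of batch decisions when no response model is available. Every gate has $n$ inputs and passes when at least $k$ of them pass. We assume that $k/n$ is bounded away from $0$ and $1$ and that $n$ is sufficiently large. Recursive majority is the central example. At every depth $h$, the least worst-case expected number of leaf queries for an exact decision is

$$\bigl(1+O(1/n)\bigr)\Bigl(n-1-\Theta\bigl(\tfrac{\log n}{n}\bigr)\Bigr)^h .$$

The same estimate of the base holds with bounded error and for any fixed finite leaf interface. To our knowledge, earlier lower bounds lost a constant factor at each level. A random evaluation order already attains the base $n-1+O(1/n)$, so the logarithmic term is the whole value of partly evaluated subtrees. The lower bound uses an evidence price that passes through a gate almost without loss. The upper bound postpones subtrees whose first few results are unanimous.

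## 1 INTRODUCTION

An item in a batch is often a smaller batch. A task passes if enough trials succeed, a suite passes if enough tasks do, and a release passes if enough suites do. Such a hierarchy supplies its own hints. A few trials say something about a task, and they count toward its evaluation if it is later finished.

Anonymous (2027) studies one gate with independent items. There a partial policy is valued by the fee it saves per unit of uncertainty it leaves. The batch saves about this price times the distance from the count to the threshold, provided that useful items are in sufficient supply. On that paper's fixed records, the saving vanishes when the threshold is next to the realized count.

Without a response model, every gate may lie on its boundary. We ask: *what is partial evidence worth in that case, when its benefit can compound over arbitrarily many levels?* This is the randomized query complexity of a recursive threshold formula, a problem that goes back to Saks and Wigderson (1986).

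The difficulty is that an unfinished gate is a very rich item. Some of its histories save a constant fraction of the fee and leave uncertainty only of order $1/n$. The number of partial policies also grows with the depth. A useful comparison must be uniform over these policies, because any loss is multiplied at every level.

Our first result gives such a comparison for large gates with thresholds away from the extremes. One evidence price, defined for an arbitrary item, is multiplied by at least $n-1-O(\log n/n)$ at each gate. The very favorable histories are too scarce to matter.

Our second result shows that the loss in this comparison is real. About $\log n$ unanimous results form a hint that is both profitable and in adequate supply. Using these hints lowers the base by order $\log n/n$.

## 2 Related work

**Recursive threshold formulas.** Saks and Wigderson (1986) studied directional algorithms, which finish one child before opening another. They also used the boundary inputs that we use below. For ternary majority, successive lower bounds are due to Jayram et al. (2003), Leonardos (2013), Magniez et al. (2016) and Göös and Jayram (2016). Al-Dhalaan and Ben-David (2026) report that its base lies between $2.596$ and $2.650$. They also relate the exact and bounded-error bases of all recursively composed functions.

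For general fan-in, the bound of Heiman et al. (1993) gives $(n/2)^h$. Leonardos (2022) treats our formulas directly. He records the directional upper bound and proves a lower bound that does not match it. We know of no earlier lower bound with base $n-o(n)$ for these gates. Our theorem gives no new bound for $n=3$.

**Pricing information.** We take the gain-to-uncertainty ratio, the role of supply and the product form of stopped records from Anonymous (2027). That paper's cost theorem assumes independent items and has constants that depend on their interfaces. Here the children are dependent and the constants must not grow with depth. Ben-David and Blais (2020a; 2020b) bound the cost under each of two laws by a squared distance between transcript laws. Our price has this form, with a different measure of progress. Their composition theorem holds up to a constant factor, which would be lost at every level here.

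**Choosing the next item.** Jayram et al. (2003) and Magniez et al. (2016) sample grandchildren to improve ternary algorithms. Our algorithm combines that idea with the classical $k$-out-of-$n$ testing rule (Ben-Dov, 1981; Salloum and Breuer, 1984; Chang et al., 1990).

## 3 Problem setup

**Items and gates.** An *item* has a finite set of hidden mechanisms. A mechanism fixes all query responses and a result $X\in\{0,1\}$, called fail or pass. Both results occur. Queries have positive fees and may have local prerequisites. Every history can be legally continued until $X$ is determined.

A *gate* consists of $n$ disjoint copies of an item, called its children. It passes when at least $k$ children pass. Equivalently, it fails when at least $k'=n+1-k$ children fail. A gate is again an item. Let $F_0$ be a leaf item and let $F_h$ be the gate with children $F_{h-1}$. A *bit leaf* reveals its result in one query of fee one.

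Fix $\alpha\in(0,1/2]$. The gate is *$\alpha$-balanced* if $\min(k,k')\ge\alpha n$. Throughout, gates are $\alpha$-balanced and $n$ is sufficiently large in terms of $\alpha$. Constants $c,C>0$ and implied constants depend only on $\alpha$. Logarithms are natural.

**The cost to be minimized.** Let $R_\delta(F_h)$ be the least worst-case expected fee of a randomized policy that errs with probability at most $\delta$ on every mechanism. Exact evaluation is the case $\delta=0$. A policy may move freely between subtrees.

**The baseline.** The *scan* evaluates children recursively in uniformly random order until the gate is decided. If $k+d$ children pass, it reads $k$ of them, and it reads each failing child with probability $k/(k+d+1)$. The worst case is $d=0$, and failure is symmetric. Hence the worst-case fees on pass and fail evolve by the matrix

$$\mathbf S=\begin{pmatrix}k&\dfrac{k(k'-1)}{k+1}\\[2mm] \dfrac{k'(k-1)}{k'+1}&k'\end{pmatrix}.$$

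Let $\lambda$ be its larger eigenvalue. Let $(v_1,v_0)$ be the positive eigenvector with smaller entry $1$, and put $v_*=\max(v_1,v_0)$. The trace is $n+1$ and the determinant is $2(n+1)kk'/((k+1)(k'+1))=2n+O(1)$. Also $(\lambda-k)v_1=(k'+O(1))v_0$. Therefore

$$\lambda=n-1+O(1/n),\qquad v_*=1+O(1/n). \tag{1}$$

**Theorem 1 (Cost of nested decisions).** *For every $\alpha\in(0,1/2]$ there are $0<c<C$ and $n_0$ with the following property. For every $\alpha$-balanced gate with $n\ge n_0$, bit leaves and every depth $h\ge0$,*

$$\Bigl(n-1-\frac{C\log n}{n}\Bigr)^h\le R_0(F_h)\le\Bigl(1+\frac Cn\Bigr)\Bigl(n-1-\frac{c\log n}{n}\Bigr)^h. \tag{2}$$

*For any fixed leaf item and any $\delta\in[0,1/2)$, the same bounds hold for $R_\delta(F_h)$ up to positive factors independent of $h$.*

## 4 Pricing an unfinished gate

Give an item two laws $\mu_1,\mu_0$, supported on passing and failing mechanisms respectively. For a history $\mathfrak h$, let $\mu_b(\mathfrak h)$ be the probability of the compatible mechanisms. Its evidence is

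$$\theta(\mathfrak h)=\log\frac{\mu_1(\mathfrak h)}{\mu_0(\mathfrak h)}\in[-\infty,\infty].$$

A gate inherits two *boundary laws*. Choose a uniformly random set of exactly $k$ passing children for $\mu_1$, and exactly $k-1$ for $\mu_0$. Then draw the children's mechanisms independently from their corresponding laws.

When a gate passes on its boundary, only failing children can be left unfinished. Each uses an amount $e^{\theta}$ of a bounded uncertainty budget; Lemma B makes this precise. Table 1 compares three histories of a failing majority child.

*Table 1: **Better hints are scarcer.** Leading-order values for a failing majority child under the scan, with $t=O(\log n)$.*

| History | Fraction of fee unspent | $e^\theta$ | Ratio | Expected supply per gate |
|---|---|---|---|---|
| Untouched | $1$ | $1$ | $1$ | $n/2$ |
| First $t$ results fail | $1-t/n$ | $1-2t/n$ | $1+t/n$ | $2^{-t}n/2$ |
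| First $k-1$ results fail | $1/4$ | $2/n$ | $n/8$ | exponentially small |

The best ratio is of order $n$, but supply runs out when $t$ is of order $\log n$. This suggests allowing a ratio of $1+O(\log n/n)$. For a constant $a=a(\alpha)$ chosen in Appendix B, set

$$\eta=\frac{a\log n}{n},\qquad \psi(\theta)=\max\bigl\{1-e^{\eta-|\theta|},\ n^{-1/2}\min(\theta^2,1)\bigr\}.$$

We call $\psi$ the *progress*. It satisfies $\psi(0)=0$, $\psi(\pm\infty)=1$ and

$$e^{-|\theta|}\le1-\psi(\theta)\le e^{\eta-|\theta|}. \tag{3}$$

The quadratic term charges for arbitrarily weak evidence. This keeps all errors proportional to the fee, which is needed at unbounded depth.

An item *has price $\rho$* if every legal partial policy, with terminal history $\mathfrak h$, satisfies

$$\mathbb E_{\mu_b}[\mathrm{fee}]\ \ge\ \rho\,v_b\,\mathbb E_{\mu_b}\psi(\theta(\mathfrak h)),\qquad b=0,1. \tag{4}$$

A partial policy may stop anywhere. Because (4) holds separately for each result, it can be summed over children whose results are dependent.

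## 5 From local prices to nested cost

**Theorem 2 (Price of a gate).** *There are constants $a,C,n_0$ depending only on $\alpha$ such that the following holds for $\alpha$-balanced gates with $n\ge n_0$. If an item has price $\rho$, then its gate, with the boundary laws, has price $(\lambda-C\log n/n)\rho$.*

The constants do not depend on the item's queries, fees or laws. The proof in Appendix B divides terminal records into three ranges. Early in the evaluation, concentration prevents the gate's progress from outrunning that of its children. In the middle, much has been paid while the gate is still uncertain. At the end, an exchange between adjacent counts limits the unfinished children. A stopping argument then makes the errors proportional to the fee.

*Proof of the lower bounds in Theorem 1.* Let $w$ be the smallest leaf fee. Since $\psi(0)=0$ and $\psi\le1$, the leaf has price $w/v_*$ under any two laws. Apply Theorem 2 $h$ times and choose $b$ with $v_b=v_*$. Every policy on $F_h$ satisfies

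$$\mathbb E_{\mu_b}[\mathrm{fee}]\ge w(\lambda-C\log n/n)^h\,\mathbb E_{\mu_b}\psi(\theta).$$

For a deterministic policy, $\mathbb E_{\mu_b}e^{-|\theta|}\le\sum_{\mathfrak h}\min\{\mu_1(\mathfrak h),\mu_0(\mathfrak h)\}$, summed over terminal histories. This is at most the sum of its error probabilities under the two laws. Averaging over the random seed gives $\mathbb E_{\mu_b}e^{-|\theta|}\le2\delta$.

For $\delta=0$, this forces $\psi(\theta)=1$ almost surely. In general, $\min(\theta^2,1)\ge(1-e^{-|\theta|})^2$ and Jensen's inequality give $\mathbb E_{\mu_b}\psi(\theta)\ge n^{-1/2}(1-2\delta)^2$. Now use (1). ∎

## 6 Buying rare hints

The algorithm works on two levels at a time. Put

$$t=\Bigl\lfloor\frac{\log n}{2\log(2/\alpha)}\Bigr\rfloor .$$

**Procedure 1: Preview.**

1. For each child $i$, run the first $t$ steps of its scan. Let $N_i$ be the number of passes seen.
2. Sort the children by decreasing key $N_i+\xi_i$, where the $\xi_i$ are independent and uniform on $[0,1]$.
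3. While the gate is undecided, let $j$ be the number of passes still needed. Finish the scan of the $j$th unfinished child in the sorted list.

The procedure stops only with a certificate. Step 3 leaves the end of the list unfinished when the gate passes, and the beginning when it fails. It does not have to guess which will happen.

**Theorem 3 (Value of previews).** *Consider two levels of $\alpha$-balanced gates with $n$ sufficiently large. Suppose that evaluating a grandchild with result $b$ costs $v_b$. On every input with root result $b$, Preview has expected fee at most $(\lambda^2-t/2)v_b$.*

Appendix C proves this for all inputs, including those away from the boundary.

*Proof of the upper bounds in Theorem 1.* Let $\bar w$ bound the fee of a full leaf evaluation; for bit leaves, $\bar w=1$. Use Preview recursively with independent randomness. Whether a grandchild is evaluated does not depend on the randomness inside that evaluation. By induction, a subtree of depth $2j$ and result $b$ has expected fee at most $\bar w(\lambda^2-t/2)^jv_b$.

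For odd depth, add one scan, which contributes a factor $\lambda$. By (1), $\sqrt{\lambda^2-t/2}=n-1-\Theta(\log n/n)$. The remaining factors $v_*$ and $\lambda/\sqrt{\lambda^2-t/2}$ are $1+O(1/n)$. ∎

## 7 What the bounds show

**Corollary 1 (Two depth scales).** *Take bit leaves and $\alpha$-balanced gates, and let $n\to\infty$ with $h=h(n)$. If $h=o(n^2/\log n)$, then*

$$R_0(F_h)=(1+o(1))\,n^he^{-h/n}.$$

*The ratio of $R_0(F_h)$ to the scan's worst-case fee tends to one if and only if $h=o(n^2/\log n)$.*

*Proof.* The scan's worst-case fee lies between $\lambda^h$ and $v_*\lambda^h$. By (1) and (2), the ratio is $(1+O(1/n))\exp(-\Theta(h\log n/n^2))$. Also $\lambda^h=n^h\exp(-h/n+O(h/n^2))$. ∎

Thus a fixed fraction of the evidence can first be omitted at depth of order $n$. Partial evaluation first improves on the scan by a fixed factor at depth of order $n^2/\log n$.

## 8 Conclusion and Future Work

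In the worst case, a large balanced gate lets an evaluator omit about one child. All adaptive uses of partial evidence, across all lower levels, add only $\Theta(\log n/n)$ of a child. Supply sets this scale, since stronger hints exist but are too rare to collect.

We have not determined the coefficient of $\log n/n$. Our proof also leaves open small fan-in and thresholds with $\min(k,k')=o(n)$.

## AI USE STATEMENT

This paper and its proofs were produced by an AI system. No result relies on numerical computation, and the proofs have not been machine-checked.

## A COUNT LAWS

In this appendix $K=\sum_{i\le n}X_i$ is a sum of independent Bernoulli$(p_i)$ variables. Its mean is $M$, its variance is $V$, and $q_j=\Pr(K=j)$. We use the theorem of Darroch (1964): such a law is unimodal and has a mode within distance one of its mean.

### A.1 Standard local estimates

**Lemma A.** *Let $V>0$ and $n\ge2$. The following hold with absolute constants.*

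1. *$q_j\le CV^{-1/2}$ and $|q_{j+1}-2q_j+q_{j-1}|\le CV^{-3/2}$.*
2. *If $z=2(|j-M|+2)/V\le1$, then $q_{j-1},q_j>0$ and $|\log(q_j/q_{j-1})|\le z$.*
3. *If $V\ge36$ and $|j-M|\le2\sqrt V$, then $q_j\ge cV^{-1/2}$.*
4. *If $q_j\ge n^{-5}$ and $V/\log n$ is sufficiently large, then $|\log(q_j/q_{j-1})|\le C\sqrt{\log n/V}\le1/2$.*

*Proof.* For $|x|\le\pi$, we have $|\mathbb Ee^{ixK}|\le e^{-2V\sin^2(x/2)}\le e^{-2Vx^2/\pi^2}$. Fourier inversion gives part 1, since a second difference contributes a factor of modulus at most $x^2$.

For part 2, tilt the masses by $e^{yj}$. The result is again the law of an independent Bernoulli sum. Its mean $M(y)$ satisfies

$$M'(y)=\sum_i\frac{p_i(1-p_i)e^y}{(1-p_i+p_ie^y)^2}\ge e^{-|y|}V.$$

Since $1-e^{-z}\ge z/2$, we obtain $M(z)\ge j+2$ and $M(-z)\le j-2$. The support is an integer interval, so it contains $j-1$ and $j$. Darroch's theorem for the two tilted laws gives $q_{j-1}\le e^zq_j$ and $e^{-z}q_j\le q_{j-1}$.

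The window in part 3 contains at most $4\sqrt V+1$ integers. It has mass at least $3/4$ by Chebyshev's inequality. By part 2, its masses differ by a factor of at most $e^{20}$.

In part 4, Bernstein's inequality gives $|j-M|\le\sqrt{10V\log n}+\frac{10}{3}\log n$. Apply part 2. ∎

### A.2 The uncertainty budget on the boundary

**Lemma B (Exchange between adjacent counts).** *Write $p_i/(1-p_i)=(k/k')e^{\theta_i}$ and $\Lambda=\sum_ie^{-|\theta_i|}$. Then*

$$\Lambda q_k\le\frac{k'}{k}q_{k+1}+\Bigl(k+\frac{k\Lambda^2}{2k'}\Bigr)q_{k-1}, \tag{5}$$

$$\Lambda q_{k-1}\le\frac{k}{k'}q_{k-2}+\Bigl(k'+\frac{k'\Lambda^2}{2k}\Bigr)q_{k}. \tag{6}$$

*Proof.* Only finite $\theta_i$ contribute to $\Lambda$, so all sums below run over those indices. Changing $X_i$ from $0$ to $1$ multiplies the probability of a configuration by $(k/k')e^{\theta_i}$. Hence

$$\sum_ie^{-|\theta_i|}\Pr(X_i=1,K=k)\le\frac k{k'}\sum_i\Pr(X_i=0,K=k-1)\le kq_{k-1}.$$

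Put $b_i=e^{-|\theta_i|-\theta_i}\in(0,1]$. For $y\in[0,1]^n$ we have $\sum_iy_i\le1+\sum_{i<j}y_iy_j$. Indeed, both sides are multilinear and the inequality holds at the vertices. Apply it to $y_i=b_iX_i$, and then change both $X_i$ and $X_j$ to zero in the pair terms:

$$\begin{aligned}
\sum_ie^{-|\theta_i|}\Pr(X_i=0,K=k)&=\frac{k'}k\,\mathbb E\Bigl[\sum_ib_iX_i;\,K=k+1\Bigr]\\
&\le\frac{k'}k\Bigl(q_{k+1}+\frac{k^2}{k'^2}\sum_{i<j}e^{-|\theta_i|-|\theta_j|}\,q_{k-1}\Bigr).
\end{aligned}$$

Adding the two bounds proves (5). Exchanging pass and fail gives (6). ∎

## B PROOF OF THE GATE COMPARISON

We prove Theorem 2. Scale the fees so that $\rho=1$. Exchanging pass and fail exchanges $k$ with $k'$ and $v_1$ with $v_0$. It therefore suffices to prove (4) for $b=1$. By averaging over seeds, we may fix a deterministic partial policy.

### B.1 Stopped records

Let $Q$ be the passing boundary law. Let $P$ be the law in which children pass independently with probability $p=k/(n+1)$, with the same conditional laws for their mechanisms. Then $P(K=k)=P(K=k-1)$. The boundary laws are $P$ conditioned on these two events.

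The mechanisms that produce a given record form a product set. Under $P$, the children therefore remain independent given the record. If child $i$ has evidence $\theta_i$, its posterior pass probability $p_i$ has odds $(k/k')e^{\theta_i}$. Write $q_j=P(K=j\mid\text{record})$. The gate's evidence is

$$\Theta=\log(q_k/q_{k-1}).$$

Each $p_i$ and each $q_j$ is a $P$-martingale, and a query changes only one $p_i$. For a stopping time $\tau$ and a nonnegative function $f$ of the terminal record,

$$\mathbb E_Q[f\mid\mathscr F_\tau]=\mathbb E_P[q_kf\mid\mathscr F_\tau]\,/\,q_k(\tau). \tag{7}$$

In particular, $A^+=q_{k+1}/q_k$ and $A^-=q_{k-2}/q_k$ are $Q$-supermartingales.

At any record, put

$$m_i=p_i-p,\quad s=\sum_im_i,\quad W=\sum_im_i^2,\quad T=\sum_i\psi(\theta_i),\quad U=n-T.$$

The posterior count has mean $k-p+s$. By (3), the quantity $\Lambda$ of Lemma B satisfies $\Lambda\le U\le e^\eta\Lambda$. The posterior variance satisfies

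$$V=np(1-p)+(1-2p)s-W,\qquad V\ge p(1-p)\Lambda\ge cU. \tag{8}$$

The logistic function is $1/4$-Lipschitz, so $|m_i|\le\min(|\theta_i|/4,1)$. Thus $\psi(\theta_i)\ge n^{-1/2}m_i^2$. If $|\theta_i|\ge2\eta$, then also $\psi(\theta_i)\ge1-e^{-|\theta_i|/2}\ge m_i^2/2$. The other children contribute at most $n\eta^2\le1$ to $W$. Hence

$$W\le\sqrt n\,T,\qquad W\le2T+1. \tag{9}$$

Suppose $W\le3n^{2/3}$ and $|s|\le4n^{2/3}$. Then $V\ge np(1-p)/2$. Lemma A(2) gives a constant $C_0=C_0(\alpha)\ge1$ such that

$$|\log(q_j/q_{j-1})|\le C_0(|s|+1)/n,\qquad j=k-1,\,k,\,k+1. \tag{10}$$

We now fix

$$\varepsilon=\frac1{16C_0},\qquad s_0=\frac{5\log n}{\varepsilon},\qquad\eta=\frac{3C_0s_0}{n}.$$

Thus $a=240C_0^2$. The products $\mathcal M^\pm=\prod_i(1\pm\varepsilon m_i)$ are $P$-martingales starting at one. Since $e^{x-x^2}\le1+x\le e^x$ for $|x|\le1/2$,

$$e^{\pm\varepsilon s-\varepsilon^2W}\le\mathcal M^\pm\le e^{\pm\varepsilon s}. \tag{11}$$

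### B.2 Fee accounting

Under $Q$, condition on all results and on all mechanisms other than that of child $i$. The policy becomes a legal partial policy on child $i$, whose law is $\mu_{X_i}$. Applying (4) and summing gives

$$\mathbb E_Q[\mathrm{fee}]\ge\mathbb E_QG,\qquad G=\sum_iv_{X_i}\psi(\theta_i).$$

Set

$$H=kv_1+(n-k)v_0,\qquad\beta=v_*e^\eta k'/k,\qquad L=H-\beta.$$

Then $n\le H\le n+C$ and $\beta=O(1)$. Under $Q$ we have $G\ge T$ and $G\ge H-v_*U$. The eigenvector equation reads $\lambda v_1=H-\frac{k'-1}{k+1}v_0$, so $L=\lambda v_1-O(\eta)$.

For a constant $B$ chosen below, define at the terminal record

$$J=(1+2B\eta/n)\,G-L\psi(\Theta).$$

**It suffices to prove $\mathbb E_QJ\ge0$.** Indeed, this gives

$$\mathbb E_Q[\mathrm{fee}]\ge\frac{L}{1+2B\eta/n}\,\mathbb E_Q\psi(\Theta)\ge(\lambda-C\eta)v_1\,\mathbb E_Q\psi(\Theta).$$

### B.3 Regular terminal records

Call a record *regular* if $q_k\ge n^{-5}$ and $|s|\le\varepsilon W+2s_0$.

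**Lemma C.** *There is $C_1$, independent of $B$, such that for each fixed $B>0$ and all large $n$, every regular record satisfies, $Q$-almost surely,*

$$J\ge\beta(1-A^+)-C_1\eta(1+A^-)+B\eta\,\mathbf 1\{W\ge1/2\}. \tag{12}$$

*Proof.* By (8), we can choose $C_2$ so that Lemma A(4) applies whenever $U>C_2\log n$.

*Early records: $T\le n^{2/3}$.* Regularity and (9) allow us to use (10). With our constants it gives

$$|\Theta|,\ |\log A^+|\ \le\ \eta+T/(8n).$$

Since $L\le2n$,

$$L\psi(\Theta)\le\max\Bigl\{\frac T4,\ 2\sqrt n\Bigl(\eta+\frac T{8n}\Bigr)^2\Bigr\}\le\frac T4+\eta .$$

Also $\beta(1-A^+)\le\beta|\log A^+|\le\beta\eta+T/4$. Using $G\ge T$, we obtain

$$J\ge\beta(1-A^+)-(1+\beta)\eta+T/2.$$

If $W\ge1/2$, then (9) gives $T/2\ge1/(4\sqrt n)\ge B\eta$. This proves (12).

*Middle records: $T>n^{2/3}$ and $U>C_2\log n$.* Lemma A(4) and (3) give

$$\psi(\Theta)\le|\Theta|\le\min\bigl\{1/2,\ C\sqrt{\log n/U}\bigr\}.$$

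If $U\le n/4$, then $J\ge3n/4-L/2\ge n/5$. Otherwise $J\ge n^{2/3}-C\sqrt{n\log n}$. Both bounds exceed $\beta+1$, which exceeds the right side of (12).

*Late records: $U\le C_2\log n$.* Here $G\ge n/2$, so $2B\eta G/n\ge B\eta$. By (3),

$$G-L\psi(\Theta)\ge\beta-Y,\qquad Y=v_*U-Le^{-|\Theta|}.$$

We have $\Lambda=O(\log n)$ and $\max(k,k')\le(1-\alpha)n+1$. Hence each parenthesized coefficient in (5) and (6), multiplied by $v_*e^\eta$, is at most $L$.

If $\Theta\ge0$, divide (5) by $q_k$ and use $U\le e^\eta\Lambda$. This gives $Y\le\beta A^+$.

If $\Theta<0$, dividing (6) by $q_{k-1}$ gives $Y\le Cq_{k-2}/q_{k-1}=Ce^\Theta A^-$. Moreover, $Y>0$ forces $e^\Theta\le v_*U/L\le C\eta$. Thus $Y\le C\eta A^-$.

In both cases (12) follows. ∎

### B.4 Charging the errors to the fee

A policy may stop almost at once on most inputs. Even a tiny additive error would then be too large. We separate these inputs with a stopping time.

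For a constant $W_0$ chosen below, let $\tau$ be the first time that $W\ge W_0$, or $|s|\ge s_0$, or the policy ends. Partition the records at $\tau$ into

$$\mathcal O=\{|s_\tau|\ge s_0\},\qquad\mathcal L=\{|s_\tau|<s_0,\ W_\tau\ge W_0\},\qquad\mathcal I=(\mathcal O\cup\mathcal L)^c.$$

On $\mathcal I$, the policy has ended at $\tau$. Up to and including $\tau$, we have $W\le W_0+1$ and $|s|\le s_0+1$. Lemma A and (10) give, throughout this period,

$$cn^{-1/2}\le q_{k-1},q_k\le Cn^{-1/2},\qquad|\Theta|\le\eta,\qquad A^+\le e^\eta,\qquad A^-\le e^{2\eta}. \tag{13}$$

For large $n$, these constants do not depend on $W_0$. In particular, $P$ and $Q$ are within constant factors of each other on $\mathscr F_\tau$.

**The event $\mathcal L$.** We first show that the displacement $W$ usually persists. The product $\prod_i(1-m_i^2)$ is concave in each coordinate, so it is a nonnegative $P$-supermartingale. On $\mathcal L$ it is at most $e^{-W_0}$ at time $\tau$. It exceeds $1/2$ whenever $W<1/2$. Thus the terminal record has $W<1/2$ with conditional $P$-probability at most $2e^{-W_0}$.

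At such a record, $|s|\le\sqrt n$, so (8) and Lemma A(1) give $q_k\le Cn^{-1/2}$. By (7) and (13), we can now fix $W_0$ so that

$$Q(W\ge1/2\text{ at the end}\mid\mathscr F_\tau)\ge1/2\qquad\text{on }\mathcal L. \tag{14}$$

Next we bound irregular records. On $\mathcal L$, (11) gives $\mathcal M^\pm_\tau\le e^{\varepsilon s_0}$. A terminal record with $\pm s>\varepsilon W+2s_0$ has $\mathcal M^\pm>e^{2\varepsilon s_0}$. Each sign therefore has conditional $P$-probability at most $e^{-\varepsilon s_0}=n^{-5}$. Records with $q_k<n^{-5}$ contribute at most $n^{-5}$ to the numerator in (7). Hence

$$Q(\text{irregular}\mid\mathscr F_\tau)\le3n^{-5}/q_k(\tau)\le Cn^{-9/2}.$$

On an irregular record, (12) fails by at most $3n$, because $J\ge-2n$ and its right side is at most $n$. Take conditional expectations in (12), using (13), (14) and the supermartingales $A^\pm$. On $\mathcal L$,

$$\mathbb E_Q[J\mid\mathscr F_\tau]\ge\beta(1-e^\eta)-C_1\eta(1+e^{2\eta})+B\eta/2-Cn^{-7/2}.$$

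Fix $B$ so large that this is at least $\eta$. Then

$$\mathbb E_Q[J;\mathcal L]\ge\eta\,Q(\mathcal L). \tag{15}$$

**The event $\mathcal O$.** Put $Z=\mathbb E_PW_\tau$. Averaging (11) over the two signs gives $\mathbb E_P[\cosh(\varepsilon s_\tau)e^{-\varepsilon^2W_\tau}]\le1$. Consequently

$$\mathbb E_P\bigl[(\cosh(\varepsilon s_\tau)-1)e^{-\varepsilon^2W_\tau}\bigr]\le\mathbb E_P\bigl[1-e^{-\varepsilon^2W_\tau}\bigr]\le Z.$$

On $\mathcal O$, we have $\cosh(\varepsilon s_\tau)\ge n^5/2$ and $W_\tau\le W_0+1$. Thus both $P(\mathcal O)$ and $Q(\mathcal O)$ are at most $Cn^{-5}Z$, and

$$\mathbb E_Q[J;\mathcal O]\ge-Cn^{-4}Z. \tag{16}$$

Now split $Z$ over the three events and use (9) on $\mathcal I$. The contribution of $\mathcal O$ is at most $Z/2$. Hence

$$Z\le C\bigl(\sqrt n\,\mathbb E_Q[T;\mathcal I]+Q(\mathcal L)\bigr). \tag{17}$$

**The event $\mathcal I$.** The $P$-martingale $q_k-q_{k-1}$ starts at zero. Suppose a query changes $p_i$ by $\Delta$. The martingale then changes by

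$$\bigl(2q^{(i)}_{k-1}-q^{(i)}_k-q^{(i)}_{k-2}\bigr)\Delta,$$

where $q^{(i)}$ is the posterior count law without child $i$. Before $\tau$, that law has variance at least $cn$. By Lemma A(1), the coefficient is $O(n^{-3/2})$. Orthogonality of martingale increments gives

$$\mathbb E_P\bigl[(q_k(\tau)-q_{k-1}(\tau))^2\bigr]\le Cn^{-3}\,\mathbb E_P\sum_{\text{queries up to }\tau}\Delta^2=Cn^{-3}Z.$$

By (13), it follows that $\mathbb E_Q\Theta_\tau^2\le Cn^{-2}Z$. On $\mathcal I$ we have $|\Theta|\le\eta$, so $\psi(\Theta)=n^{-1/2}\Theta^2$. Therefore

$$\mathbb E_Q[J;\mathcal I]\ge\mathbb E_Q[T;\mathcal I]-Cn^{-3/2}Z. \tag{18}$$

Add (15), (16) and (18), and substitute (17):

$$\mathbb E_QJ\ge(1-C/n)\,\mathbb E_Q[T;\mathcal I]+(\eta-Cn^{-3/2})\,Q(\mathcal L)\ge0.$$

This proves Theorem 2. ∎

## C THE FEE OF PREVIEW

We prove Theorem 3. Since $t<\min(k,k')$, each preview is an initial part of the child's scan.

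### C.1 Which children remain unfinished

While the gate is undecided, suppose that $j$ more passes or $j'$ more failures would decide it. There are $j+j'-1$ unfinished children. The selected child has $j-1$ of them before it, and exactly $k-j$ finished children have passed. So at most $k-1$ passing children precede it. Likewise, at most $k'-1$ failing children follow it.

The procedure is symmetric under exchanging pass and fail and reversing the list. We may therefore assume that $K=k+D$ children pass, with $D\ge0$. A child with $k$ passing predecessors is never finished. In particular, a failing child $i$ remains unfinished on the event

$$E_i=\{N_i=0\text{ and at most }D\text{ passing children have smaller keys}\}.$$

A passing child has $N_i=0$ with probability at most $a_1$. A failing child has $N_i=0$ with probability at least $a_0$. Here

$$a_1=\binom{k'-1}{t}\Big/\binom nt\ge(\alpha/2)^t\ge n^{-1/2},\qquad a_0=\binom{k'}{t}\Big/\binom nt=\frac{k'}{k'-t}\,a_1.$$

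The keys are independent. Integrating over $\xi_i$ gives

$$\Pr(E_i)\ge\frac{a_0}{a_1}\int_0^{a_1}\Pr\bigl(\mathrm{Bin}(K,x)\le\min(D,1)\bigr)\,dx.$$

The integral over $[0,1]$ equals $(1+\min(D,1))/(K+1)$. For $x\ge a_1$, the integrand is at most $(1+K)e^{-(K-1)/\sqrt n}$. Hence

$$\Pr(E_i)\ge r:=\frac{k'}{k'-t}\cdot\frac{1+\min(D,1)}{K+1}-n^{-3},\qquad 0<r=O(1/n).$$

### C.2 Children away from the boundary

Suppose a failing child has $k'+d$ failing inputs. Its full scan has expected fee $f(d)$. Given $N_i=0$, the part after the preview has expected fee $g(d)$, where

$$f(d)=k'v_0+\frac{k'(k-1-d)}{k'+d+1}v_1,\qquad g(d)=(k'-t)v_0+\frac{(k'-t)(k-1-d)}{k'-t+d+1}v_1.$$

Conditioning further on $E_i$ does not change the order of its remaining inputs. Direct subtraction gives

$$f(0)-f(d)=\frac{v_1k'(n+1)d}{(k'+1)(k'+d+1)}\ge\frac d2,$$

$$g(0)-g(d)=\frac{v_1(k'-t)(n-t+1)d}{(k'-t+1)(k'-t+d+1)}\le Cd.$$

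Since $r=O(1/n)$, the expected fee paid on this child is at most

$$f(d)-rg(d)\le f(0)-rg(0).$$

Here $f(0)=\lambda v_0$ and $g(0)=\lambda v_0-t+O(t/n)$. A passing child has expected fee at most $\lambda v_1$. Sum over the children and use $\lambda v_1=kv_1+(n-k)v_0-\frac{k'-1}{k+1}v_0$:

$$\lambda^2v_1-\mathbb E[\mathrm{fee}]\ \ge\ (n-K)\,r\,g(0)-\frac{k'-1}{k+1}\lambda v_0-\lambda D(v_1-v_0). \tag{19}$$

By (1), the last term is $O(D)$.

### C.3 The three ranges of the root count

If $D=0$, then $n-K=k'-1$. The right side of (19) is

$$\frac{k'-1}{k+1}\cdot\frac{t(\lambda v_0-k')}{k'-t}+o(1)=t+o(1),$$

because $\lambda v_0-k'=k+O(1)$.

Next choose a small $\kappa=\kappa(\alpha)>0$. For $1\le D\le\kappa n$, we can ensure that $\frac{n-K}{K+1}\ge\frac34\cdot\frac{k'-1}{k+1}$ and that the $O(D)$ term is at most $\frac n4\cdot\frac{k'-1}{k+1}$. The numerator $1+\min(D,1)$ in $r$ is now two. So the right side of (19) is at least

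$$\Bigl(\frac32-1-\frac14-o(1)\Bigr)\,n\,\frac{k'-1}{k+1}=\Omega(n).$$

Finally, if $D>\kappa n$, then the last $D$ passing children remain unfinished. At most $(n-D)n+nt$ grandchildren are evaluated. The fee is at most $(1-\kappa+o(1))n^2$, whereas $\lambda^2v_1=(1+o(1))n^2$.

In every range, the expected fee is at most $\lambda^2v_1-tv_1/2$ for large $n$. This proves Theorem 3 and completes the proof of Theorem 1. ∎
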